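# Mini-Batch Optimization of Contrastive Loss via One Tangent Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is usually carried out on mini-batches, which changes the loss being minimized. Cho et al. proved that the average loss over all $\binom NB$ mini-batches still has the same minimizers as the full-batch loss in two regimes. The minimizers are regular simplices when $N\le d+1$, and cross-polytopes when $N=2d$ and the embeddings are symmetric and antipodal. We give a short, self-contained proof. One tangent-plane inequality and one sum-of-squares identity cover both regimes and every batch size, including the full batch, and identify all minimizers. The same tangent plane gives the converse in a sharp form: for $N\le d+1$, a family of mini-batches has the full-batch minimizers exactly when every pair of samples lies in the same number of its batches.

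## 1 Introduction

Contrastive learning seeks embeddings in which two views of one object are close and views of different objects are far apart. Its standard objective, the InfoNCE loss [2], compares each of $N$ samples with all the others. This is expensive, so in practice the comparisons are made inside mini-batches of $B$ samples. One would like to know whether this moves the optimum.

The main theorem of Cho et al. [1, Thm. 4] says that it does not, provided all $\binom NB$ mini-batches are used. It applies to $d$-dimensional embeddings when $N\le d+1$, and to symmetric and antipodal embeddings when $N=2d$. Their proof solves four problems, the full-batch and mini-batch problems in each regime, and compares the answers.

- For $N\le d+1$, it uses two applications of Jensen's inequality, binomial counts and the spectrum of a Kronecker product. Uniqueness is left to an extension of [3].
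- For $N=2d$, it splits the batches containing a sample according to whether they contain its antipode. Each class is reduced to a pairwise energy by Jensen's inequality and another count. A separate lemma minimizes that energy.

**Main Contributions.** We replace the four arguments with one. The idea is to average over batches before applying any inequality. The loss of each sample is then a symmetric, strictly convex function of its $N-1$ similarity gaps, and the batch size plays no further role. We bound this function by its tangent plane at the proposed optimum.

At the simplex, symmetry makes all slopes of this plane equal. At the cross-polytope one slope differs, but it multiplies a coordinate that antipodality holds fixed. Both regimes therefore lead to the same lower bound, which is a sum of squares. The complete proof is in Appendix A.1 and uses no outside result beyond the tangent-plane inequality for convex functions.

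The same method determines which smaller families of batches suffice.

**Theorem 1 (informal).** *In both regimes, the minimizers of the loss averaged over all mini-batches do not depend on the batch size. For $N\le d+1$, a smaller family has these minimizers if and only if it covers all pairs of samples equally often (see Sec. 4).*

## 2 Related Work

**Neural collapse.** Lu and Steinerberger [3] proved that the simplex minimizes the full-batch loss for $N\le d+1$, and [1] builds on their argument. Koromilas et al. [4] and Lee et al. [5] extend the simplex result to wider classes of losses. A particularly short related argument is that of Jiang et al. [6], who view the loss as a convex function of the similarity gaps and apply Jensen's inequality once. In their model, anchors and negatives share their class distributions, whereas here the two views are optimized independently.

**Linear lower bounds.** In the simplex regime, the ingredients of our proof are known. The affine lower bound on cross-entropy in Zhu et al. [7] is a tangent plane at a constant vector of gaps. Zhou et al. [8] show that linear losses of this kind are minimized by the simplex, and [5, Thm. 5.2] is a close relative of our sum-of-squares bound. A bound taken at a constant vector cannot be tight at a cross-polytope with $d\ge2$, whose gaps are unequal. What we add is the use of the batch-averaged function at a non-constant vector, so that the cross-polytope needs no argument of its own.

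**The cross-polytope.** Koromilas et al. [4] obtain the cross-polytope for pairwise kernel losses from results on energy minimization. Alcala et al. [9] characterize the zero-temperature optima for $d+2\le N\le 2d$ and compare those configurations at positive temperature. The only earlier proof we know of the mini-batch InfoNCE statement for $N=2d$ is the one in [1].

**Choice of batches.** Cho et al. show that the simplex is not optimal if some pair of samples never shares a batch. Lee et al. [5] study a fixed partition into batches. Kini et al. [10] give necessary and sufficient conditions on the batches for a supervised loss with nonnegative features, whose optimum is an orthogonal frame.

## 3 Problem Setting

Fix $2\le B\le N$. The embeddings $U=(u_1,\dots,u_N)$ and $V=(v_1,\dots,v_N)$ consist of unit vectors in $\mathbb R^d$, and $(u_i,v_i)$ is the $i$-th positive pair. For $i\ne j$, define the *gap*
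$$x_{ij}=u_i^\top(v_j-v_i).$$

Let $\mathcal S$ be a nonempty family of $B$-element subsets of $[N]=\{1,\dots,N\}$. Its one-sided InfoNCE loss is
$$
\mathcal L_{\mathcal S}(U,V)=\frac1{B|\mathcal S|}\sum_{\mathcal B\in\mathcal S}\ \sum_{i\in\mathcal B}\log\Big(1+\sum_{j\in\mathcal B\setminus\{i\}}e^{x_{ij}}\Big).\tag{1}
$$
Each summand is the usual term $-\log\big(e^{u_i^\top v_i}/\sum_{j\in\mathcal B}e^{u_i^\top v_j}\big)$. The contrastive loss is
$$\mathcal L^{\rm con}_{\mathcal S}(U,V)=\mathcal L_{\mathcal S}(U,V)+\mathcal L_{\mathcal S}(V,U).$$

When $\mathcal S$ contains all $\binom NB$ batches, we write $\mathcal L_B$ and $\mathcal L_B^{\rm con}$. The full-batch loss is $\mathcal L_N^{\rm con}$.

## 4 Relationship Between Full-Batch and Mini-Batch Optima

This section states the results, and Appendix A proves them.

- We determine all minimizers of $\mathcal L_B^{\rm con}$ in both regimes, for every $B$ at once (Thm. 2).
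- For $N\le d+1$, we determine all families $\mathcal S$ with these minimizers (Thm. 3).

### 4.1 Optimization with All Mini-Batches

We use the following notions from [1].

**Definition 1.** A tuple $U$ of $N$ unit vectors is

- a *simplex equiangular tight frame (ETF)* if $u_i^\top u_j=-1/(N-1)$ whenever $i\neq j$;
- *antipodal* if every $i$ has some $j$ with $u_j=-u_i$;
- a *cross-polytope* if every $i$ has some $j$ with $u_j=-u_i$ and $u_i^\top u_k=0$ for all $k\notin\{i,j\}$.

A pair $(U,V)$ is *symmetric and antipodal* if $U=V$ and $U$ is antipodal. Repeated vectors are allowed.

As observed in [1, Prop. 1], the two objectives are not rescalings of each other.

**Proposition 1.** *If $B<N$ and $d\ge2$, then $\mathcal L_B^{\rm con}$ is not a constant multiple of $\mathcal L_N^{\rm con}$.*

Their minimizers agree nonetheless. The next statement is the main theorem [1, Thm. 4]. Taking $B=N$ also gives [1, Lem. 1 and Thm. 3].

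**Theorem 2 (All mini-batches).** *Let $2\le B\le N$.*

*(i) If $N\le d+1$, the minimizers of $\mathcal L_B^{\rm con}$ are exactly the pairs $(U,U)$ with $U$ a simplex ETF.*

*(ii) If $N=2d$, the minimizers of $\mathcal L_B^{\rm con}$ among symmetric and antipodal pairs are exactly the pairs $(U,U)$ with $U$ a cross-polytope.*

*In both cases, the mini-batch and full-batch problems therefore have the same minimizers.*

*Proof Outline.* Write the loss of each sample as a symmetric, strictly convex function of its gaps. On the feasible set, the tangent plane at the proposed optimum depends only on the sum of the gaps. Summing over samples gives a constant plus a sum of squares.

A small change to the proof removes the assumption $U=V$ from case (ii).

**Proposition 2.** *If $N=2d\ge4$, the conclusion of Thm. 2(ii) holds among all pairs in which $U$ and $V$ are each antipodal.*

### 4.2 Optimization with Fewer Mini-Batches

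For $i\ne j$, let $w_{ij}$ be the number of batches in $\mathcal S$ that contain both $i$ and $j$. Call $\mathcal S$ *balanced* if all $w_{ij}$ are equal. Such families are also known as 2-designs.

**Theorem 3 (Arbitrary families of mini-batches).** *Let $N\le d+1$. If $\mathcal S$ is balanced, then $\mathcal L^{\rm con}_{\mathcal S}$ and $\mathcal L^{\rm con}_N$ have the same minimizers. Otherwise they have no minimizer in common.*

*Proof Outline.* At a simplex, the slope of the loss in the gap $x_{ij}$ is proportional to $w_{ij}$. If the slopes are equal, the proof of Thm. 2 applies. If they are not, moving one vertex lowers the loss to first order.

A family that misses some pair is unbalanced. For $B=2$, every proper subfamily misses a pair, so all $\binom N2$ batches are needed. This is the converse [1, Thm. 5]. For general $B$, the same observation gives [1, Props. 2 and 3] in the regime $N\le d+1$.

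**Remark 1.** The restriction to $B=2$ in [1, Thm. 5] cannot be dropped, so the informal "only if" in [1] should be read with that restriction. Take $N=7$, $B=3$ and $d\ge6$. The batches $\{i,i+1,i+3\}$ modulo $7$ cover every pair exactly once. These 7 of the 35 batches already have the full-batch minimizers.

## 5 Conclusion

In both regimes, the agreement of mini-batch and full-batch optima rests on three properties of the batch-averaged loss of one sample: symmetry, strict convexity and positive partial derivatives. All three hold for every $B\ge2$, and a single tangent plane turns them into the theorem.

## Limitations

1. Case (ii) assumes antipodality, as it does in [1]. We do not prove the conjecture of Cho et al. that the unrestricted minimizers for $N=2d$ are symmetric and antipodal.
2. The embeddings are free unit vectors. The results do not address shared encoders or the convergence of training algorithms.

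## Organization of the Appendix

Appendix A.1 is the entire proof of the main theorem. Appendix A.2 proves the converse, and Appendix A.3 proves the two propositions.

## A Proofs

### A.1 Proof of Theorem 2

**Averaging over batches.** Let $\mathbf x_i\in\mathbb R^{N-1}$ list the gaps $x_{ij}$, $j\ne i$. In case (ii), list first an index $j$ with $u_j=-u_i$, so that $\mathbf x_i$ begins with $-2$.

Choosing a uniform batch and then a uniform member $i$ of it is the same as choosing $i$ uniformly and then $B-1$ of the other indices uniformly. Hence
$$
\mathcal L_B(U,V)=\frac1N\sum_{i=1}^N F(\mathbf x_i),\qquad 
F(\mathbf t)=\mathbb E_T\log\Big(1+\sum_{k\in T}e^{t_k}\Big),\tag{2}
$$
where $T$ is a uniform $(B-1)$-element subset of $[N-1]$.

The function $F$ is symmetric and has positive partial derivatives. It is also strictly convex. Indeed, the second derivative of the $T$-term in a direction $\mathbf h\ne0$ is the variance of a variable taking the values $0$ and $h_k$ $(k\in T)$ with probabilities proportional to $1$ and $e^{t_k}$. This variance is positive whenever $T$ contains a $k$ with $h_k\ne0$, and some $T$ does because $B\ge2$.

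**The tangent plane.** Define $\mathbf z\in\mathbb R^{N-1}$ by
$$
\mathbf z=-\tfrac N{N-1}(1,\dots,1)\ \text{ in case (i)},\qquad 
\mathbf z=(-2,-1,\dots,-1)\ \text{ in case (ii)}.
$$
In both cases its entries sum to $-N$. Put $\lambda=\partial_{N-1}F(\mathbf z)>0$ and $\bar v=\frac1N\sum_jv_j$.

By symmetry, every entry of $\nabla F(\mathbf z)$ equals $\lambda$, except possibly the first entry in case (ii). In that case the first entry of $\mathbf x_i-\mathbf z$ is zero. So in both cases
$$
\nabla F(\mathbf z)^\top(\mathbf x_i-\mathbf z)=\lambda\Big(N+\sum_{j\ne i}x_{ij}\Big)=\lambda N\big(1-u_i^\top(v_i-\bar v)\big).\tag{3}
$$
Since $F$ lies above its tangent plane at $\mathbf z$, Eqs. (2) and (3) give
$$
\mathcal L_B(U,V)-F(\mathbf z)\ \ge\ \lambda\sum_i\big(1-u_i^\top(v_i-\bar v)\big)
\ =\ \frac\lambda2\sum_i\Big(\|u_i-(v_i-\bar v)\|^2+\|\bar v\|^2\Big)\ \ge\ 0.\tag{4}
$$
To check the equality, expand the first square and use $\|u_i\|=1$ and $\sum_i\|v_i-\bar v\|^2=N-N\|\bar v\|^2$.

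**Equality.** Suppose $\mathcal L_B(U,V)=F(\mathbf z)$. The squares in (4) vanish, so $U=V$. The first inequality in (4) is also tight, so strict convexity gives $\mathbf x_i=\mathbf z$ for all $i$. Conversely, these conditions give $\mathcal L_B(U,V)=F(\mathbf z)$ by (2).

When $U=V$ we have $x_{ij}=u_i^\top u_j-1$. The conditions $\mathbf x_i=\mathbf z$ are then the definition of a simplex ETF in case (i) and of a cross-polytope in case (ii).

Both configurations are feasible. For (i), normalize the vectors $e_i-\frac1N(1,\dots,1)\in\mathbb R^N$, which span a space of dimension $N-1\le d$. For (ii), take $\pm e_1,\dots,\pm e_d$.

Thus the stated pairs are exactly the minimizers of $\mathcal L_B(U,V)$. Exchanging $U$ and $V$ shows that they are exactly the minimizers of $\mathcal L_B(V,U)$, and hence of the sum $\mathcal L_B^{\rm con}$. ∎

### A.2 Proof of Theorem 3

Regard the right side of (1) as a function $G$ of $N(N-1)$ free variables $x_{ij}$. At a simplex ETF pair, all of them equal $c=-N/(N-1)$. At that point,
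$$
\frac{\partial G}{\partial x_{ij}}=\kappa\,w_{ij},\qquad \kappa=\frac{e^c}{B|\mathcal S|\,\big(1+(B-1)e^c\big)}>0.\tag{5}
$$

Suppose all $w_{ij}$ equal $w$. Then $w\ge1$, so every variable occurs in (1), and the variance argument of Appendix A.1 shows that $G$ is strictly convex. Its tangent plane gives
$$
\mathcal L_{\mathcal S}(U,V)-G(c,\dots,c)\ \ge\ \kappa w\sum_{i\ne j}(x_{ij}-c)=\kappa wN\sum_i\big(1-u_i^\top(v_i-\bar v)\big).
$$
This is (4) with $\lambda=\kappa wN$, and the rest of that proof applies unchanged.

Now suppose $\mathcal S$ is unbalanced. Any two disjoint pairs of indices both meet some third pair, so two overlapping pairs must have different counts. Say $w_{ik}\ne w_{il}$ with $i,k,l$ distinct.

By Thm. 2, every full-batch minimizer is a simplex ETF pair $(U,U)$. The vector $h=u_k-u_l$ is orthogonal to $u_i$, so we may move $u_i=v_i$ along the sphere with velocity $h$. Only the gaps $x_{ij}=x_{ji}=u_i^\top u_j-1$ change. Their rate of change $h^\top u_j$ is $\frac N{N-1}$ for $j=k$, is $-\frac N{N-1}$ for $j=l$, and is zero otherwise. By (5), the loss $\mathcal L^{\rm con}_{\mathcal S}=2\mathcal L_{\mathcal S}$ changes at rate
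$$\frac{4\kappa N}{N-1}\,(w_{ik}-w_{il})\ne0.$$
Moving in one of the directions $\pm h$ therefore lowers it, so $(U,U)$ is not a minimizer. ∎

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $U=V$ with $u_2=\dots=u_N$ and $u_1^\top u_2=1-s$, where $s\ge0$ is small. Then $2(N-1)$ gaps equal $-s$ and the rest vanish. Since $F(0)=\log B$ and $\partial_kF(0)=\frac{B-1}{(N-1)B}$, Eq. (2) gives
$$\tfrac12\mathcal L_B^{\rm con}=\log B-\frac{2(B-1)}{NB}\,s+O(s^2).$$
Proportionality to $\mathcal L_N^{\rm con}$ would force $\frac{B\log B}{B-1}=\frac{N\log N}{N-1}$. These are the slopes of the chords of the strictly convex function $t\log t$ from $1$ to $B$ and from $1$ to $N$, so they differ. ∎

*Proof of Proposition 2.* Take $\mathbf z$ and $\lambda$ as in case (ii), and put $\mu=\partial_1F(\mathbf z)>0$. In $\mathbf x_i$, list first an index $j$ with $v_j=-v_i$. The first entry of $\mathbf x_i-\mathbf z$ is now $2-2u_i^\top v_i=\|u_i-v_i\|^2$, so the right side of (3) gains the term $(\mu-\lambda)\|u_i-v_i\|^2$.

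Apply $\|a\|^2+\|b\|^2\ge\frac12\|a-b\|^2$ to the squares in (4). Since $N\ge4$,
$$
\mathcal L_B(U,V)-F(\mathbf z)\ \ge\ \Big(\frac\lambda4+\frac{\mu-\lambda}N\Big)\sum_i\|u_i-v_i\|^2\ \ge\ \frac\mu N\sum_i\|u_i-v_i\|^2 .
$$
The same bound holds for $\mathcal L_B(V,U)$ because $U$ is antipodal. Every pair with $U\ne V$ therefore has contrastive loss above the cross-polytope value $2F(\mathbf z)$. The pairs with $U=V$ are covered by Thm. 2(ii). ∎
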